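# Resilient Control under Denial-of-Service by Sampling Alone: A Dichotomy for Regular Linear Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear process with a given stabilizing state-feedback gain, and ask how much Denial-of-Service (DoS) can be tolerated when only the sampling instants are designed. For loops satisfying a generic regularity condition we prove a dichotomy. If no exterior power of the sampled-data transition matrices has a common invariant proper cone, then every matrix is, up to a positive factor, the transition matrix of a finite sampling sequence. One periodic rule then tolerates every DoS duty cycle below one, provided that individual attacks last long enough. Otherwise, every rule with bounded sampling intervals has a finite decay rate. In this second case, if all open-loop modes are exponentially unstable, the tolerable duty cycle is bounded away from one over all rules. For single-input processes whose modes are all exponentially unstable, we also determine the exact long-attack threshold of time-driven rules.

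## 1. Introduction

When a feedback loop is closed over a network, the transmission instants become a design variable. Event-triggered and self-triggered control use this freedom to save communication (Heemels et al., 2012). De Persis and Tesi (2013) proposed using it for security. In their formulation the gain is given, an attacker jams the channel for a fraction $1/\tau$ of the time, and the designer chooses only the update rule. They prove exponential stability when $\tau>c\,(1+\Delta_*/\tau_*)$. Here $\Delta_*$ is the retransmission period, $\tau_*$ is the least duration of an attack, and $c>1$ depends on the loop.

The factor $c$ remains even when attacks are long and infrequent. This leaves open how much an update rule can achieve. Is a factor larger than one the price of keeping the controller, or does it come from the particular rules that were analyzed?

This paper answers the question for *regular* loops, a class that contains almost every loop. Exactly one of two things happens.

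1. The sampling instants have complete control authority. Every matrix, including zero, is a closed-loop transition matrix up to a positive factor. A periodic rule, which uses neither the state nor acknowledgments, then gives finite-time convergence whenever $\tau>1+2L/\tau_*$, where $L$ is its period.
2. Some exterior power of the loop preserves a proper cone. Then no rule with bounded sampling intervals achieves arbitrarily fast decay, even with full state information. If all open-loop modes are exponentially unstable, a factor $c>1$ is unavoidable for every rule.

Both cases contain natural families of every order $n\ge2$. The first includes the minimal single-input loops whose open-loop poles are real, not all negative, and each moved to the left along the real axis. It also includes a standard benchmark with its usual gain. The second includes cascades of two or more first-order systems under negative proportional output feedback.

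Earlier work either keeps the sampled loop close to a continuous one (De Persis and Tesi, 2015; Dolk et al., 2017) or changes the controller. Shisheh Foroush and Martínez (2012) tune the gain against periodic jamming. Feng and Tesi (2017a) reach every duty cycle below one with a predictor located at the actuator, and Feng and Tesi (2017b) study remote architectures. It is also known that mixing sampling intervals can create or destroy stability, and that good sequences can be sought numerically; see Hetel et al. (2017) and arXiv:2511.01057. We know of no earlier characterization of what such sequences can achieve.

The closest mathematical results concern semigroups of invertible matrices. Lemma 3 below is a special case of the theory of San Martin (1993) and San Martin and Tonelli (1995), and its proof follows their ideas. Castelani et al. (2021) relate that theory to cones in exterior powers, and Bochi and Morris (2015) relate the lower spectral radius to dominated splittings. These results do not apply directly here, because sampled-data transition matrices can be singular and their determinant can change sign. The singular matrices are what makes finite-time convergence possible.

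Section 2 states the problem and Section 3 gives the main results. Section 4 describes the resilient logic and gives explicit conditions. Appendix A analyzes the set of transition matrices, and Appendix B contains the remaining proofs.

## 2. Framework and problem overview

The process is
$$\dot x(t)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .$$
A gain $K$ is given such that $\Phi:=A+BK$ is Hurwitz, and we call $(A,B,K)$ the *loop*. The loop is *minimal* if $(A,B)$ is controllable and $(K,A)$ is observable. It is *totally unstable* if all eigenvalues of $A$ have positive real part. We write $\rho$ for the larger of $0$ and the spectral abscissa of $A$. Whenever $A$ and $\Phi$ have no common eigenvalue, the loop is minimal.

Updates are attempted at instants $0=t_0<t_1<\cdots$, finitely many in each bounded interval. A DoS signal is a possibly empty family of disjoint intervals $H_j=[h_j,h_j+\tau_j)$. An attempt succeeds if it lies in none of them. The input is $u(t)=Kx(t_k)$, where $t_k$ is the latest successful attempt, and it is zero before the first success. Let $|\Xi(t)|$ be the measure of the part of $[0,t]$ under DoS. We use the attack model of De Persis and Tesi (2013).

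**Assumption 1.** There are $\tau>1$, $\tau_*>0$ and $\kappa\ge0$ such that $\tau_j\ge\tau_*$ for all $j$, and
$$|\Xi(t)|\le\kappa+t/\tau\qquad\text{for all } t\ge 0 .$$

A *rule* is any deterministic causal law that generates the attempts from the history of the state and of the channel. It is *time-driven* if it does not use the state. It is *bounded* if there is a constant $\bar\Delta$ such that every attempt is followed by another within time $\bar\Delta$.

### 2.1 Problem overview

**Definition 1.** A rule *tolerates $(\tau,\tau_*)$ at rate $\beta>0$* if for every $\kappa$ there is $\alpha$ such that
$$\|x(t)\|\le\alpha e^{-\beta t}\|x(0)\|$$
for all $t$, all $x(0)$ and all DoS signals satisfying Assumption 1. It *tolerates* $(\tau,\tau_*)$ if it does so at some rate.

A rule is *fully resilient* if for every $\tau>1$ it tolerates $(\tau,\tau_*)$ for some $\tau_*$. It is *fully resilient at every rate* if $\beta$ can be prescribed together with $\tau$. □

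Holding the input for a time $s$ after an update multiplies the state by
$$G(s):=I+\Gamma(s)\Phi=e^{As}\big(I+b(s)K\big),\tag{1}$$
where $\Gamma(s):=\int_0^se^{Ar}dr$ and $b(s):=\int_0^se^{-Ar}B\,dr$.

A *timetable* is a finite sequence $(s_1,\dots,s_N)$ of positive numbers. Its *length* is $L=\sum s_i$ and its *product* is $P=G(s_N)\cdots G(s_1)$. Let $\mathcal S$ be the semigroup of all products. Our aim is to describe $\mathcal S$ and to decide when a fully resilient rule exists.

## 3. Main results

### 3.1 The dichotomy

Fix $s_0>0$ such that $G$ is invertible on $[0,s_0]$, and put $Y(s):=G(s)^{-1}G'(s)$.

**Definition 2.** The loop is *regular* if

- **(R1)** the matrices $Y(s)$, $0<s<s_0$, generate $\mathbb R^{n\times n}$ as a Lie algebra;
- **(R2)** the positive zeros of $\det G$, if any, are simple. □

**Lemma 1.** *Every minimal single-input loop satisfies (R1). If $(A,B)$ is controllable and $A$ is cyclic, for instance if it has distinct eigenvalues, then the loop is regular for almost every stabilizing $K$.* □

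Let $\wedge^pX$ be the matrix of $p\times p$ minors of $X$, acting on $\wedge^p\mathbb R^n$. A cone is *proper* if it is closed, convex, contains no line and has nonempty interior.

**Definition 3.** For $1\le p\le n$, the loop is *$p$-positive* if some proper cone in $\wedge^p\mathbb R^n$ is mapped into itself by $\wedge^pG(s)$ for every $s>0$. □

The name is adapted from Weiss and Margaliot (2021), who use the orthant. The loop is $n$-positive exactly when $\det G(s)\ge0$ for all $s>0$.

**Theorem 1.** *For a regular loop the following are equivalent.*

- *(i) The loop is not $p$-positive for any $p$.*
- *(ii) For each $p$ there is $P\in\mathcal S$ such that the spectral radius of $\wedge^pP$ is not an eigenvalue of $\wedge^pP$.*
- *(iii) Every real $n\times n$ matrix is a positive multiple of an element of $\mathcal S$.*
- *(iv) Some timetable has product zero.*
- *(v) Some bounded rule is fully resilient at every rate.*

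*Moreover:*

- *(a) If these conditions hold and $|\det G(s)|>1$ for some $s>0$, then $\mathcal S=\mathbb R^{n\times n}$.*
- *(b) If they fail and the loop is totally unstable, there is $\bar\tau>1$ such that no rule, bounded or not, tolerates any pair $(\tau,\tau_*)$ with $\tau<\bar\tau$.*
- *(c) If they fail, the loop is minimal and single-input, $\rho>0$, and the eigenvalues of $A$ with negative real part are real, then no bounded rule is fully resilient.*

*For minimal single-input loops, (i)–(iii) are equivalent and imply (iv) and (v) even without (R2).* □

**Remark 1.** Condition (v) allows rules that monitor the state continuously, while (iv) concerns one fixed sequence of instants. So state information is of no help in achieving (v). Each side of the dichotomy has a certificate: a cone on one side, and at most $n$ timetables, as in (ii), on the other. □

**Remark 2.** Let $e$ be the sampling error. A rule that enforces $\|e\|\le\sigma\|x\|$, as in De Persis and Tesi (2013), has attack-free decay rate at most $\|\Phi\|+\sigma\|BK\|$. By Lemma 7 in Appendix B, it is never fully resilient for a totally unstable loop. Full resilience requires withholding updates until the error is large compared with the state. □

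**Remark 3.** The same authority is available to the attacker. Under periodic sampling with period $\Delta$, jamming can impose any timetable whose entries are multiples of $\Delta$. In case (a), any prescribed linear map can therefore be applied to the state, with an error that vanishes as $\Delta\to0$. The attacker needs a sufficient budget $\kappa$, but need not read or alter any packet. □

### 3.2 The exact threshold of time-driven rules

Define
$$\lambda_*:=\sup\Big\{-\tfrac1L\ln\|P\|\Big\}\in(0,\infty],$$
where the supremum is over all timetables. It is positive because $G(t/q)^q\to e^{\Phi t}$ as $q\to\infty$.

**Theorem 2.**

*(a) Let the loop be single-input and totally unstable. The supremum of $1/\tau$, over all pairs $(\tau,\tau_*)$ tolerated by some time-driven rule, equals $\lambda_*/(\lambda_*+\rho)$. This is read as $1$ if $\lambda_*=\infty$.*

*(b) Let the loop be regular, or minimal and single-input. If it is not $p$-positive for any $p<n$, then*
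$$\lambda_*=\sup_{s>0}\ \frac{-\ln|\det G(s)|}{ns}.\tag{2}$$
□

Thus, when there is no cone of order less than $n$, an optimization over timetables of arbitrary size reduces to a scalar one. By Theorem 3(c) below, both parts apply to every totally unstable single-input loop of order two.

## 4. Implementation and resilient control logics

### 4.1 Periodic logics

The *periodic rule* of a timetable repeats it forever from time $0$, whether or not attempts succeed. It is bounded and time-driven, and its sampling intervals are at least $\min_is_i>0$.

**Proposition 1.** *Consider the periodic rule of a timetable with length $L$ and product $P$. Let $\gamma:=1+2L/\tau_*$.*

*(a) If $P=0$ and $\tau>\gamma$, the rule tolerates $(\tau,\tau_*)$ at every rate, and*
$$x(t)=0\qquad\text{for all } t>\frac{\gamma\kappa+3L}{1-\gamma/\tau}.$$

*(b) If $\|P\|\le e^{-\lambda L}$ with $\lambda>0$, and $\tau>1+\rho/\lambda$, the rule tolerates $(\tau,\tau_*)$ for all sufficiently large $\tau_*$.* □

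**Remark 4.** Part (b) shows what happens when cancellation is inexact. If errors in the model or in the timetable leave $\|P\|\le\varepsilon<1$, then every $\tau>1+\rho L/\ln(1/\varepsilon)$ is still tolerated for large $\tau_*$. □

### 4.2 Explicit conditions

The first test needs only the root locus of $G(s)$.

**Proposition 2.** *Assume (R1) and that $\det G$ takes a negative value. Suppose that on some interval $[s_1,s_2]$ the matrix $G(s)$ has a simple real eigenvalue $\mu(s)$, continuous in $s$. Suppose also that $\mu(s_1)=0$ and that $|\mu(s_2)|$ exceeds the modulus of every other eigenvalue of $G(s_2)$. Then (i)–(v) hold.* □

**Theorem 3.**

*(a) Consider a minimal single-input loop. Suppose that $A$ has real eigenvalues $a_1,\dots,a_n$, not all negative, and that $\Phi$ has real eigenvalues $\varphi_1,\dots,\varphi_n$ with $\varphi_i<a_i$ for every $i$. Then (i)–(v) hold.*

*(b) Let $(A,B)$ be any controllable single-input pair and let $\varphi_1,\dots,\varphi_n<0$. For all large $\theta$, (i)–(v) hold for the gain that places the poles at $\theta\varphi_1,\dots,\theta\varphi_n$.*

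*(c) Let $n=2$, with $\rho>0$ or $\det A=0$. Then the loop is not $1$-positive. If it is regular, (i)–(v) hold if and only if $\det G$ has a positive zero.* □

For the double integrator $\ddot y=u$ with $u=-\omega^2y-2\zeta\omega\dot y$, one has $\det G(s)=1-2\zeta\omega s+\omega^2s^2/2$. So (i)–(v) hold for $\zeta>1/\sqrt2$ and fail for $\zeta<1/\sqrt2$. In higher dimension the determinant no longer decides the question.

**Proposition 3.** *Let $n\ge2$, let $A$ be upper bidiagonal with positive superdiagonal, let $B=e_n$, and let $K=-ke_1^\top$ be stabilizing, with $k>0$. Then the loop is regular and $2$-positive, so (i)–(v) fail. For odd $n$, $\det G$ nevertheless changes sign.* □

**Example.** Consider the benchmark
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=I,\qquad K=-\begin{bmatrix}2.1961&0.7545\\0.7545&2.7146\end{bmatrix}.$$
For this static gain, Feng and Tesi (2017a) report a guaranteed duty cycle below $3.21\%$, and stability in simulation up to about $40\%$ of failed transmissions.

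Here $\det G$ changes sign at $s_1\approx0.421$ and at $s_3\approx0.675$. The traces of $G$ at these points are about $0.387$ and $-1.082$. Write $G(s_i)=v_iw_i^\top$ for $i=1,3$. The function $w_3^\top G(s)v_1$ equals $(w_3^\top v_1)\operatorname{tr}G(s)$ at both points, so it vanishes at some $s_2$ between them. Numerically, $s_2\approx0.509$. Hence
$$G(s_3)G(s_2)G(s_1)=0,\qquad L\approx1.606 .$$
With the same gain and three transmissions per period, the loop converges in finite time whenever $\tau>1+3.22/\tau_*$.

## 5. Conclusions

For a regular linear loop, the sampling instants either realize every linear map up to scale or are confined by an invariant cone in an exterior power. For totally unstable regular loops, this decides exactly when the update rule alone can tolerate every duty cycle below one under long attacks.

Three questions remain. The general proof gives no bound on the size or length of a timetable with zero product. The optimal threshold for a fixed $\tau_*$ is not determined. Finally, outside cases (b) and (c) of Theorem 1, we prove the cone criterion necessary only for resilience at every rate, since a rule may leave stable modes to decay by themselves.

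## Appendix A. The semigroup of transition matrices

Throughout this appendix (R1) holds. Let $\mathcal U$ be the interior of the set of invertible elements of $\mathcal S$. If $Q\in\mathcal S$ is invertible, then $Q\,\mathcal U$ and $\mathcal UQ$ lie in $\mathcal U$. In particular, $\mathcal U$ is a semigroup.

Eigenvalues are ordered so that $|\mu_1|\ge\dots\ge|\mu_n|$. We call $p\in\{1,\dots,n-1\}$ a *gap* if $|\mu_p(g)|>|\mu_{p+1}(g)|$ for every $g\in\mathcal U$.

The first lemma uses a standard accessibility argument; compare Jakubczyk and Sontag (1990).

**Lemma 2.** *For every $\varepsilon>0$, the products of length less than $\varepsilon$ contain a nonempty open set. In particular, $I$ is in the closure of $\mathcal U$.*

*Proof.* Consider timetables with entries in $(0,s_0)$. For such a timetable, with product $Q$, let $T_Q$ denote the image of the differential of the product map at that timetable. Choose a timetable, with product $P$, for which this image has maximal dimension. Put $E=T_PP^{-1}$.

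Concatenation gives $T_{QP}=Q(Q^{-1}T_Q+E)P$. By maximality, $Q^{-1}T_Q\subset E$ for every $Q$. We use this three times:

- $Q=G(s)$ gives $Y(s)\in E$;
- $Q=P$ gives $P^{-1}T_P=E$, by equality of dimensions;
- $Q=PG(s)$ then gives $G(s)^{-1}EG(s)=E$.

Differentiating the last relation gives $[E,Y(s)]\subset E$. By (R1), $E=\mathbb R^{n\times n}$. The product map is analytic, so its differential is onto at a dense set of timetables with the same number of entries. This set contains arbitrarily short timetables. ∎

**Lemma 3.** *If there is no gap, every matrix with positive determinant is a positive multiple of an element of $\mathcal U$.*

*Proof.* The case $n=1$ is immediate, so let $n\ge2$.

*Step 1. If $g\in\mathcal U$, then for some $q\ge1$ the set $\mathcal U$ contains a matrix similar to $\operatorname{diag}(|\mu_i(g)|^q)$.*

The matrix $g$ is similar to a direct sum of companion matrices of powers of real irreducible polynomials. Perturb each polynomial, keeping it real, so that its roots become distinct, keep their common modulus and have arguments in $\pi\mathbb Q$. A small perturbation stays in $\mathcal U$. A suitable power of the perturbed matrix is a positive scalar on each block.

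*Step 2. $\mathcal U$ acts transitively on the compact manifold $\mathbb F$ of complete flags $F=(F_1\subset\dots\subset F_{n-1})$.*

Let $C\subset\mathbb F$ be a minimal nonempty closed $\mathcal U$-invariant set. It has nonempty interior, since orbits of $\mathcal U$ are open.

Fix $p<n$. A *$p$-circle* is the set of flags obtained from a given flag by varying only $F_p$. Since $p$ is not a gap, Step 1 and a further perturbation give an element of $\mathcal U$ of the form
$$g=\operatorname{diag}(d_1,\dots,d_{p-1},\,dR,\,d_{p+2},\dots,d_n)$$
in some basis $e_1,\dots,e_n$. Here the scalars are positive and strictly decreasing, and $R$ is a plane rotation by an irrational multiple of $\pi$.

Choose $F\in C$ with each $F_j$ transversal to $\operatorname{span}(e_{j+1},\dots,e_n)$. For $j\ne p$ we have $g^qF_j\to\operatorname{span}(e_1,\dots,e_j)$. So $C$ meets the $p$-circle of the coordinate flag. On that circle $g$ is an irrational rotation, and hence $C$ contains the whole circle.

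The union of the $p$-circles contained in $C$ is therefore nonempty. It is invariant, and it is closed because the map that forgets $F_p$ is open. By minimality it equals $C$. This holds for every $p$, and any two flags are joined by finitely many changes of one subspace. Thus $C=\mathbb F$.

Every orbit closure contains a minimal set, so every orbit $\mathcal UF$ is dense. For any flag $F'$, this orbit meets the open set $\mathcal U^{-1}F'$. Hence $F'\in\mathcal UF$.

*Step 3. Some element of $\mathcal U$ has all its eigenvalues of equal modulus.*

Let $\mathcal L$ be the image in $\mathbb R^n/\mathbb R\mathbf 1$ of the vectors $(\ln|X_{ii}|)_i$, where $X\in\mathcal U$ is upper triangular. It is an open additive semigroup. We show that $0\in\mathcal L$.

By Step 1 and openness, some diagonalizable $g\in\mathcal U$ has distinct eigenvalues $e^{v_1},\dots,e^{v_n}$. For each permutation $w$, let $F^w$ be the flag of its eigenvectors taken in the order $w$, and let $v^w$ be the correspondingly permuted vector. By Step 2 there are $X,X'\in\mathcal U$ such that $X$ maps the standard flag to $F^w$ and $X'$ maps it back. Then
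$$X'g^qX=(X'X)(X^{-1}gX)^q$$
is a product of upper triangular matrices. So $c_w+qv^w\in\mathcal L$ for all integers $q\ge0$, with $c_w$ independent of $q$.

In the quotient, the vectors $v^w$ span and sum to zero. Their nonnegative combinations therefore fill the space. Rounding the coefficients shows that every point is within a fixed distance of $\mathcal L$. An open additive semigroup also contains arbitrarily large balls. Since $\mathcal L+\mathcal L\subset\mathcal L$, these two facts show that $\mathcal L$ is the whole space.

Steps 3 and 1 give $cI\in\mathcal U$ for some $c>0$. The semigroup $\mathbb R_{>0}\,\mathcal U$ thus contains a neighborhood of $I$. It therefore contains the connected group of matrices with positive determinant. ∎

A vector of $\wedge^p\mathbb R^n$ is *decomposable* if it has the form $x_1\wedge\dots\wedge x_p$. If nonzero, it represents the subspace spanned by the $x_i$.

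**Lemma 4.** *Suppose that $\operatorname{rank}G(s)\ge n-1$ for all $s>0$. If $p$ is a gap, the loop is $p$-positive, with a cone that contains a nonzero decomposable vector.*

*Proof.* On $\mathcal U$, the dominant eigenvalue $\delta(X)=\mu_1\cdots\mu_p$ of $\wedge^pX$ is real, nonzero and continuous. Fix $g\in\mathcal U$ with $\delta(g)>0$, for instance a square. Choose coordinates in which $g$ is block diagonal, with $\mu_1,\dots,\mu_p$ in the first block. Let $\phi(X)$ be the leading $p\times p$ minor of $X$.

*Step 1. $\phi$ has no zero on $\mathcal U$.*

As $q\to\infty$, the matrix $\delta(g)^{-q}\wedge^p(g^qX)$ converges to a matrix with eigenvalues $\phi(X),0,\dots,0$. Hence
$$\delta(g)^{-q}\,\delta(g^qX)\to\phi(X),\qquad X\in\mathcal U .$$
For each $q$, the left side has constant sign on any open ball in $\mathcal U$. So $\phi$ does not take both signs on that ball. Being affine in each entry, $\phi$ is a nonzero harmonic polynomial. By the maximum principle it has no zero in the ball.

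*Step 2. The sign is preserved through singular factors.*

Let $O\subset\mathcal U$ be an open ball centered at $g$. We claim that
$$\phi(XQX')\ge0\qquad\text{for all } X,X'\in O,\ Q\in\mathcal S\cup\{I\}.\tag{3}$$
For invertible $Q$, Step 1 shows that this function has one strict sign on $O\times O$. Call it the sign of $Q$. The sign of $I$ is positive, because $\phi(g^2)>0$.

Suppose that $Q$ is invertible with positive sign, and follow $G(s)Q$ as $s$ increases from $0$. Its sign is constant between the isolated zeros of $\det G$. At a zero $\bar s$, the matrix $G(\bar s)Q$ has rank $n-1\ge p$. So $\phi(XG(\bar s)QX')$ is a nonzero polynomial in $(X,X')$, and it is nonzero at some point of $O\times O$. By continuity, the sign is the same on both sides of $\bar s$.

By induction, all invertible products have positive sign. They are dense in $\mathcal S$, which proves (3).

*Step 3. The cone.*

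Put $\xi_0=e_1\wedge\dots\wedge e_p$. Let $\mathcal C$ be the closed convex cone generated by the decomposable vectors $\wedge^p(QX')\xi_0$, with $Q\in\mathcal S\cup\{I\}$ and $X'\in O$. It is invariant by construction.

A polynomial that vanishes on $O$ vanishes identically. Hence the vectors $(\wedge^pX')\xi_0$, $X'\in O$, span $\wedge^p\mathbb R^n$, and $\mathcal C$ has nonempty interior. For the same reason, the functionals $\xi\mapsto\langle\xi_0,(\wedge^pX)\xi\rangle$, $X\in O$, separate points. They are nonnegative on $\mathcal C$ by (3), so $\mathcal C$ contains no line. ∎

**Lemma 5.** *Assume (R2), and let the loop be $p$-positive with a cone $\mathcal C$ that contains a nonzero decomposable vector. There is $x_0\ne0$ with the following property. For each $\bar\Delta$ there is $\bar\beta>0$ such that*
$$\|Px_0\|\ge e^{-\bar\beta L}\|x_0\|\tag{4}$$
*for every timetable with entries at most $\bar\Delta$. If the loop is totally unstable, one $\bar\beta$ works for all timetables.*

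*Proof.* Let $\xi\in\mathcal C\setminus\{0\}$, and suppose that $\xi(s):=(\wedge^pG(s))\xi$ vanishes at some $\bar s>0$. The curve $\xi(s)$ stays in $\mathcal C$, so its derivative at $\bar s$ lies in $\mathcal C\cap(-\mathcal C)=\{0\}$. Choose $\eta\in\wedge^{n-p}\mathbb R^n$ with $\xi\wedge\eta\ne0$. Then
$$\det G(s)\ \xi\wedge\eta=\xi(s)\wedge\big(\wedge^{n-p}G(s)\big)\eta=O\big((s-\bar s)^2\big),$$
which contradicts (R2). So $\xi(s)$ never vanishes.

Let $\mathcal X$ be the union of the subspaces represented by the nonzero decomposable vectors of $\mathcal C$. These subspaces form a compact family, so $\mathcal X$ is closed. By the previous paragraph, each $G(s)$ maps $\mathcal X\setminus\{0\}$ into itself.

It follows that $\|G(s)x\|\ge e^{-\bar\beta s}\|x\|$ for some $\bar\beta$, all $x\in\mathcal X$ and all $s\le\bar\Delta$. For small $s$ this comes from $G(s)=I+O(s)$, and for the other values from compactness. If the loop is totally unstable, the least singular value of $G(s)=I+\Gamma(s)\Phi$ tends to infinity, so no bound on $s$ is needed. Any nonzero $x_0\in\mathcal X$ now satisfies (4). ∎

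The last lemma equalizes singular values by inserting rotations, an idea used by Bochi and Morris (2015).

**Lemma 6.** *Suppose there is no gap. There is $C>0$ such that, for every product $Q$ of length $L$ with $\det Q>0$, some product of length at most $nL+C$ equals $\pm cI$, where $C^{-1}\le c/\det Q\le C$.*

*Proof.* By Lemma 2, there is a nonempty open set $O$ of products with positive determinant and length less than $1$. Fix $X_0\in O$. For $R\in SO(n)$, Lemma 3 gives a product $P_R=c_RRX_0^{-1}$ with $c_R>0$. Then $c_R^{-1}P_RO$ is a neighborhood of $R$, and finitely many of these neighborhoods cover $SO(n)$. So every rotation $R$ has a multiple $c'R\in\mathcal S$ whose length is bounded uniformly in $R$, with $c'$ in a fixed finite set of positive numbers.

Write $Q=R_1DR_2$, with $R_1,R_2\in SO(n)$ and $D$ positive diagonal. Let $\Pi\in SO(n)$ be a signed cyclic permutation matrix, and take $R=R_2^\top\Pi R_1^\top$. Then
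$$(c'RQ)^n=c'^{\,n}R_2^\top(\Pi D)^nR_2=\pm c'^{\,n}(\det Q)\,I .\qquad ∎$$

## Appendix B. Proofs

**Proof of Lemma 1.** For a single input, (1) and $G'(s)=e^{As}\Phi$ give
$$Y(s)=\Phi-\frac{b(s)K\Phi}{1+Kb(s)} .$$
The Lie algebra therefore contains $\Phi$ and all the matrices $b(s)K\Phi$. By controllability it contains $vK\Phi$ for every $v\in\mathbb R^n$. Since
$$[\Phi,vK\Phi^j]=(\Phi v)K\Phi^j-vK\Phi^{j+1},$$
it contains $vK\Phi^j$ for all $v$ and all $j\ge1$. These matrices span $\mathbb R^{n\times n}$, because $(K,\Phi)$ is observable and $\Phi$ is invertible.

Now let $(A,B)$ be controllable with $A$ cyclic. There is $v$ such that $(A,Bv)$ is controllable (Wonham, 1985). Pole placement through this input gives a gain satisfying (R1). The Taylor coefficients of $Y$ at $0$ are polynomials in $K$, so (R1) holds outside a proper algebraic set.

For (R2), note that $\det G$ is affine in each entry of $K$ and has no zero when $K=0$. Introduce the entries one at a time. At each step the determinant is $f_0+cf_1$, where $c$ is the new entry and $f_0$ has only simple zeros. A multiple zero at which $f_1\neq0$ makes $c$ a critical value of $-f_0/f_1$. A multiple zero at which $f_1=0$ is one of the countably many zeros of $f_0$, and there $f_0'+cf_1'=0$ for at most one $c$. By Sard's theorem, almost every $c$ leaves all zeros simple. Fubini's theorem completes the proof. ∎

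**Proof of Proposition 1.** Fix $t$, and let $\nu$ be the number of DoS intervals that start in $[0,t]$. Then $\nu\le1+|\Xi(t)|/\tau_*$.

Call a period $[jL,(j+1)L]$ *clean* if it lies in $[0,t]$ and meets no DoS interval. An interval of length $\ell$ meets at most $\ell/L+2$ periods. So the clean periods have total length at least
$$t-L-|\Xi(t)|-2\nu L\ \ge\ t-3L-\gamma|\Xi(t)| .\tag{5}$$

(a) For $t$ as in the statement, (5) is positive, so a clean period exists. At its end the state is zero and the update succeeds. Both $x$ and $u$ then remain zero. Before the stated time there are boundedly many updates, so $\|x\|$ is bounded by a uniform multiple of $\|x(0)\|$. This gives every rate.

(b) Fix $\bar\rho>\rho$, and choose $c_0\ge1$ such that $\|G(s)\|$ and $\|e^{As}\|$ are at most $c_0e^{\bar\rho s}$. The map from $x(0)$ to $x(t)$ has one factor $G(s)$ for each successful update, and possibly an initial factor $e^{As}$. The factors in a clean period multiply to $P$.

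Every other factor $G(s)$ starts either in the last, incomplete period or in a period containing an endpoint of one of the $\nu$ DoS intervals. If the timetable has $N$ entries, there are at most $N(4\nu+1)$ such factors. By (5),
$$\|x(t)\|\le c_0^{\,1+N(4\nu+1)}\exp\big(-\lambda t+(\lambda+\bar\rho)(3L+\gamma|\Xi(t)|)\big)\,\|x(0)\| .$$
Under Assumption 1 this gives the rate
$$\beta=\lambda-\frac1\tau\Big((\lambda+\bar\rho)\gamma+\frac{4N\ln c_0}{\tau_*}\Big).$$
It is positive when $\bar\rho$ is close to $\rho$ and $\tau_*$ is large. ∎

The converse statements use the next lemma. It shows that tolerating a high duty cycle forces fast decay in the absence of attacks.

**Lemma 7.** *Suppose a rule tolerates $(\tau,\tau_*)$. Then every attack-free solution is $O(e^{-rt})$ in each of the following cases.*

1. *The loop is totally unstable and $r=\rho'/(\tau-1)$, where $\rho'>0$ is less than the real part of every eigenvalue of $A$.*
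2. *The loop is totally unstable and single-input, and $r=\rho/(\tau-1)$.*
3. *The loop is minimal and single-input, the eigenvalues of $A$ with negative real part are real, the rule is bounded, and $r=\rho/(\tau-1)>\|A\|$.*

*Proof.* Let $x$ be an attack-free solution, so that $x(t)\to0$. For large $t$ put $s=t/(\tau-1)$. The single DoS interval $[t,t+s)$ satisfies Assumption 1 with $\kappa=0$. By causality, the attacked solution agrees with $x$ up to time $t$. At time $t+s$ it equals $x(t)+\Gamma(s)\dot x(t^-)$. Hence
$$\|\Gamma(s)\dot x(t^-)\|\le2\alpha\|x(0)\|.\tag{6}$$

In case 1, $\|\Gamma(s)^{-1}\|=O(e^{-\rho's})$. So $\dot x=O(e^{-rt})$, and integration from $t$ to $\infty$ gives the claim.

In cases 2 and 3, take a left eigenvector $w$ with $wA=aw$ and $\operatorname{Re}a=\rho$. Since $w\Gamma(s)=a^{-1}(e^{as}-1)w$, (6) gives $w\dot x=O(e^{-rt})$. Integration gives $wx=O(e^{-rt})$. By controllability $wB\ne0$, so $u=O(e^{-rt})$.

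In both cases all eigenvalues of $A$ have real part greater than $-r$. Therefore, for some $z$,
$$x(t)=e^{At}z-\int_t^\infty e^{A(t-t')}Bu(t')\,dt'=e^{At}z+O(e^{-rt}).$$
Since $x(t)\to0$, the vector $z$ lies in the stable subspace of $A$. In case 2 this forces $z=0$.

In case 3, suppose $z\ne0$. By observability, $Ke^{At}z$ is a nonzero exponential polynomial, and its exponents are real and at least $-\|A\|$. Hence $|Kx(t)|\ge ce^{-\|A\|t}$ for large $t$, with $c>0$. This contradicts $Kx(t_k)=u(t_k)=O(e^{-rt_k})$ as $t_k\to\infty$. ∎

**Proof of Theorem 1.** We have $\operatorname{rank}G(s)\ge n-1$ for all $s>0$. This follows from (R2), since a larger rank drop gives a multiple zero of the determinant. For a single input it follows directly from (1). The first four implications use only this fact and (R1), which proves the last sentence of the theorem.

*(ii) ⇒ (i).* A matrix that preserves a proper cone has its spectral radius as an eigenvalue (Berman and Plemmons, 1994, Chapter 1).

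*(i) ⇒ (iii).* By Lemma 4 there is no gap. Since the loop is not $n$-positive, $\det G$ takes a negative value. We deduce (iii) from these two facts alone.

By Lemma 3, the semigroup $\mathbb R_{>0}\,\mathcal S$ contains all matrices with positive determinant. It also contains one with negative determinant, and hence all invertible matrices. At a zero of $\det G$ we obtain a matrix of rank $n-1$, and hence all matrices of that rank. Products of coordinate projections give every lower rank.

*(iii) ⇒ (ii).* Take $P$ to be a positive multiple of $\operatorname{diag}(-n,n-1,\dots,1)$. For each $p$, the matrix $\wedge^pP$ has a single eigenvalue of maximal modulus, and it is negative.

*(iii) ⇒ (iv) ⇒ (v).* The first implication is immediate. The second is Proposition 1(a).

*(v) ⇒ (iii).* Suppose (iii) fails. By the argument above, either there is a gap or $\det G\ge0$. In the first case Lemma 4 supplies the cone needed in Lemma 5. In the second case a half-line in $\wedge^n\mathbb R^n$ does. Under any rule, the attack-free state at time $t>0$ is $P_tx(0)$ for some product $P_t$ of length $t$. For a bounded rule, (4) gives
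$$\|x(t)\|\ge e^{-\bar\beta t}\|x_0\|\qquad\text{when } x(0)=x_0.\tag{7}$$
So (v) fails.

*(a).* The set $\{\ln c:\ c>0,\ cI\in\mathcal S\}$ is an additive semigroup. By Lemma 3 it contains an interval, and hence arbitrarily long intervals. The function $|\det G|$ takes values in $(0,1)$ and in $(1,\infty)$. Apply Lemma 6 to high even powers of the corresponding matrices, and square the results. This shows that the semigroup has elements of both signs. It is therefore $\mathbb R$, and (iii) gives $\mathcal S=\mathbb R^{n\times n}$.

*(b).* Here (7) holds with one $\bar\beta$ for all rules. Case 1 of Lemma 7 gives $\rho'/(\tau-1)\le\bar\beta$. Take $\bar\tau=1+\rho'/\bar\beta$.

*(c).* For a given bounded rule, choose $\tau$ with $\rho/(\tau-1)>\max\{\|A\|,\bar\beta\}$. If the rule tolerated $(\tau,\tau_*)$, case 3 of Lemma 7 would contradict (7). ∎

**Proof of Theorem 2.** (a) The lower bound follows from Proposition 1(b), applied with any positive $\lambda<\lambda_*$.

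Conversely, let a time-driven rule tolerate $(\tau,\tau_*)$. Its attack-free instants are the same for all initial states, so $x(t)=P_tx(0)$ with a single product $P_t$ of length $t$. Case 2 of Lemma 7 gives $\|P_t\|=O(e^{-\rho t/(\tau-1)})$. Hence $\lambda_*\ge\rho/(\tau-1)$, which is the upper bound.

(b) Since $\|P\|\ge|\det P|^{1/n}$, the number $\lambda_*$ is at most the right side of (2). For the reverse inequality, there is no gap by Lemma 4. Let $0<|\det G(s)|<1$, and apply Lemma 6 to $G(s)^q$ with $q$ even and large. This gives
$$\lambda_*\ge\frac{-q\ln|\det G(s)|-\ln C}{nqs+C}.$$
Let $q\to\infty$ and take the supremum over $s$. If $\det G$ has a zero, approaching it shows that both sides of (2) are infinite. ∎

**Proof of Proposition 2.** The matrix $G(s_1)$ has rank $n-1$. By the proof of Theorem 1, it suffices to show that there is no gap.

Take $X\in\mathcal U$ close to $I$. Then $XG(s)$ has a simple real eigenvalue $\tilde\mu(s)$, continuous on $[s_1,s_2]$. Its modulus is strictly the smallest at $s_1$ and strictly the largest at $s_2$.

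We can arrange that, at each of the finitely many zeros $\bar s$ of $\det G$ in $[s_1,s_2]$, no other eigenvalue has modulus $|\tilde\mu(\bar s)|$. This is automatic if $\tilde\mu(\bar s)=0$. Otherwise replace $X$ by $(I+\varepsilon\Pi)X$, where $\Pi$ is the spectral projector of $XG(\bar s)$ for $\tilde\mu(\bar s)$. This multiplies that eigenvalue by $1+\varepsilon$ and leaves the others unchanged. We treat the zeros in turn, with successively smaller $\varepsilon$.

Fix $p<n$, and let $\mu_i$ now denote the ordered eigenvalues of $XG(s)$. The sets $\{s:|\tilde\mu|\ge|\mu_p|\}$ and $\{s:|\tilde\mu|\le|\mu_{p+1}|\}$ are closed, nonempty and cover $[s_1,s_2]$. So they have a common point $s$, at which $|\mu_p|=|\mu_{p+1}|=|\tilde\mu|$. This point is not a zero of $\det G$. Hence $XG(s)\in\mathcal U$, and $p$ is not a gap. ∎

**Proof of Theorem 3.** (a) Put $v_i=\sqrt{a_i-\varphi_i}$. Let $\tilde A$ be $\operatorname{diag}(a_i)$ plus the strictly upper triangular part of $vv^\top$. Then $\tilde A-vv^\top$ is lower triangular with diagonal entries $\varphi_i$. The identity
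$$1-K(zI-A)^{-1}B=\frac{\det(zI-\Phi)}{\det(zI-A)}$$
shows that $(A,B,K)$ and $(\tilde A,v,-v^\top)$ have the same transfer function. By minimality they are similar, so we may assume that they are equal.

In these coordinates, $e^{As}$ and $\Gamma(s)$ are upper triangular, with positive entries on and above the diagonal. The matrix $-\Phi$ is lower triangular, with positive entries on and below the diagonal. Thus
$$M(s):=I-G(s)=\Gamma(s)(-\Phi)$$
has positive entries, each strictly increasing in $s$. Its Perron root $r(s)$ is simple, continuous and strictly increasing from $0$. If $a_i\ge0$, then $r(s)\ge M_{ii}(s)\ge s|\varphi_i|$. So $r(s)\to\infty$.

Put $\mu(s)=1-r(s)$, and let $s_1$ be its zero. Just after $s_1$, the other eigenvalues of $M$ lie inside the unit disc, so $\det G<0$ there. To apply Proposition 2, it remains to show that $\mu(s)$ is strictly dominant for large $s$.

We have $\Gamma(s)=\Gamma(1)+\Gamma(s-1)e^A$, and the vector $e^Ae_n$ is positive. So there are $c_1,c_2>0$ such that, entrywise and for all $s\ge2$,
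$$\Gamma(s)e_n\ge c_1\Gamma(s-1)\mathbf 1,\qquad \Gamma(s)\mathbf 1\le c_2\Gamma(s-1)\mathbf 1 .$$
The last row of $-\Phi$ is positive, so each column of $M(s)$ lies between fixed positive multiples of $\Gamma(s)e_n$ and $\Gamma(s)\mathbf 1$. Hence two entries in the same row of $M(s)$ have ratio at most a constant $C$, independent of $s\ge2$.

Let $z$ be the right Perron vector of $M(s)$, normalized so that its entries sum to $1$. The stochastic matrix
$$W_{ij}=\frac{M_{ij}z_j}{\sum_lM_{il}z_l}$$
is similar to $M/r$, and $W_{ij}\ge z_j/C$. By Doeblin's argument, $W$ contracts row vectors of zero sum by the factor $1-1/C$ in the $\ell^1$ norm. The eigenvalues of $M$ other than $r$ therefore have modulus at most $(1-1/C)r$. The corresponding eigenvalues of $G$ have modulus at most $1+(1-1/C)r$. This is less than $|\mu|=r-1$ once $r>2C$.

(b) Use the controller companion form, and put $T=\operatorname{diag}(1,\theta,\dots,\theta^{n-1})$. The matrix $\theta^{-1}T^{-1}\Phi T$ is the companion matrix with roots $\varphi_i$. As $\theta\to\infty$, the matrix $\theta^{-1}T^{-1}AT$ tends to that of the chain of integrators. So $T^{-1}G(s/\theta)T$ tends to the matrix (1) of that chain with closed-loop poles $\varphi_i$.

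By (a), the chain has a product equal to a positive multiple of $\operatorname{diag}(-n,n-1,\dots,1)$. Divide the entries of its timetable by $\theta$. For large $\theta$, the resulting product for the given loop has real eigenvalues with the same signs and the same strict ordering of moduli. This proves (ii). For large $\theta$ the loop is also minimal, so the last sentence of Theorem 1 applies.

(c) A proper cone in the plane is the positive quadrant in some basis. Suppose that $G(s)\ge0$ entrywise for all $s>0$. Then $e^{\Phi t}=\lim_qG(t/q)^q\ge0$, and so $-\Phi^{-1}=\int_0^\infty e^{\Phi t}dt\ge0$. Therefore
$$-G(s)\Phi^{-1}=-\Phi^{-1}-\Gamma(s)\ge0,$$
and $\operatorname{tr}\Gamma(s)$ is bounded above. This is impossible for a $2\times2$ matrix $A$ with a zero eigenvalue or an eigenvalue of positive real part.

Finally, under (R2) the loop fails to be $2$-positive exactly when $\det G$ has a positive zero. ∎

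**Proof of Proposition 3.** We have
$$G(s)=\begin{bmatrix}I&0\end{bmatrix}\exp\left(s\begin{bmatrix}A&B\\0&0\end{bmatrix}\right)\begin{bmatrix}I\\K\end{bmatrix}.$$
The middle factor is a limit of products of nonnegative bidiagonal matrices, so all its minors are nonnegative. Every $2\times2$ minor of the outer factors is $0$, $1$ or $k$. By the Cauchy–Binet formula, $\wedge^2G(s)$ preserves the positive orthant.

The loop is minimal, so (R1) holds. By (1), $\det G=e^{s\operatorname{tr}A}f$, where $f(0)=1$ and $f'(s)=-k\,(e^{-As})_{1n}$. For $s>0$, the entry $(e^{-As})_{1n}$ is nonzero with sign $(-1)^{n-1}$. This gives (R2). Since $\operatorname{tr}A=\operatorname{tr}\Phi<0$, the matrix $-A$ has a positive eigenvalue, and by minimality that entry tends to infinity in modulus. For odd $n$ it follows that $f(s)\to-\infty$. ∎
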